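\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\LL}[1]{\mathcal{L}^{(#1)}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}

\title{The Price of Proper Calibeating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster and Hart (2026) showed that one procedure can calibeat a reference
forecaster under all bounded proper scoring rules at once. We determine what
this uniformity costs. With $|A|$ states, $|B|$ reference bins, and their
Euclidean bound on the scoring rules, the optimal error after $t$ periods is
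$|A|^{1/4}\sqrt{|B|/t}$, up to absolute constants, for all $t$ above an
explicit threshold. For a rule that is known in advance, the factor
$|A|^{1/4}$ is absent. For decision makers with at most $m$ decisions and
utilities in $[0,1]$, the gap is exponential. If there are at least $m$
states then, even against a constant reference, every procedure leaves one of
them with an error of order at least $\min\{1,\sqrt{m/t}\}$, although each
could guarantee $O(\sqrt{(\ln m)/t})$ alone. Against a constant reference, a
randomly weighted state average attains this bound up to a factor of order
$\sqrt{\ln m}$, however many states there are. Finally, as the number of
states grows, no procedure is of optimal order under both the Euclidean and
the maximum-norm bound.
\end{abstract}

\tableofcontents

\section{Introduction}

A public forecast is used by people whose objectives the forecaster does not
know. Each of them could instead follow the data and run a learning procedure
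suited to her own objective. How much does she give up by relying on the
forecast?

Calibeating is a natural setting for this question. A procedure
\emph{calibeats} a reference forecaster (Foster and Hart 2023) if its average
loss is asymptotically no greater than that of the best relabeling, in
hindsight, of the reference's bins. Foster and Hart (2026) call a procedure
\emph{proper calibeating} if this holds uniformly over all proper scoring
rules whose loss vectors form a set of Euclidean diameter at most $1$. Their
procedure is also calibrated, and its error bound is of order
$t^{-1/(|A|+1)}$, up to logarithms, where $A$ is the set of states. If
calibration is not required, the bound improves to $O(\sqrt{|A||B|/t})$, where
$B$ is the set of bins (Luo, Senapati, and Sharan 2024; Chen, Huang, Jordan,
and Luo 2026).

Both bounds deteriorate with the number of states. Yet any one of these rules,
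if known, can be calibeaten with error $O(\sqrt{|B|/t})$, and the bound of
Foster and Hart for all $1$-Lipschitz rules, $2|B|(\ln t+1)/t$, does not
involve $A$ either. We therefore ask:

\begin{quote}
\emph{Is calibeating under all the rules of a class harder than calibeating
under the hardest one, and if so, by how much?}
\end{quote}

\textbf{The optimal rate of proper calibeating.} The smallest error that can
be guaranteed is, up to absolute constants,
\[
|A|^{1/4}\sqrt{|B|/t},
\]
for every $t\geq |B|\sqrt{|A|}\,(\ln|A|+|B|/|A|)^{4}$ (Theorem
\ref{th:states}). Thus, for small errors, properness multiplies the number of
periods needed by $\sqrt{|A|}$. When diameters are measured in the $\ell_p$
norm, the corresponding rate is $\sqrt{|A|^{1-1/p}|B|/t}$.

\textbf{The normalization matters.} The earlier $O(\sqrt{|A||B|/t})$
procedures are optimal for rules bounded in the maximum norm. We show that
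every procedure with that guarantee has a worst-case error of this same order
on the Euclidean class, as $t\to\infty$ (Theorem \ref{th:tradeoff}). No
sharper analysis of these procedures can therefore give the optimal rate.

\textbf{An exponential gap for decision makers.} Consider decision makers with
at most $m$ decisions and utilities in $[0,1]$, and let the reference be
constant. Each of them can guarantee an error of $O(\sqrt{(\ln m)/t})$ on her
own. We show that if $|A|\geq m$ and $t\geq m$, then under every forecasting
procedure one of them suffers an error of order at least
\[
\sqrt{m/t}
\]
by best replying to the forecasts (Theorem \ref{th:decisions}). The number of
periods needed is thus at least linear in $m$, instead of logarithmic.
Conversely, for every $B$ a single procedure guarantees
$O(\sqrt{|B|\,m\ln m/t})$ for all $m$, with no dependence on $A$. The factor
$\sqrt{|B|}$ is necessary as well when $|A|\geq 32m|B|$ and $t\geq m^3|B|$. We
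do not know whether the factor $\sqrt{\ln m}$ is needed.

The lower bounds all come from one construction. It confronts the forecaster
with a choice about states that have not yet occurred. If they get substantial
probability, a decision maker with two decisions buys useless insurance
against them. If they do not, another decision maker works through her
decisions in a predetermined order, and loses on each one in turn.

\subsection{Related Work}

Proper calibeating of a constant reference is the (pseudo) U-calibration
problem of Kleinberg, Paes Leme, Schneider, and Teng (2023). For rules bounded
in the maximum norm, Luo, Senapati, and Sharan (2024) found the optimal rate
$\sqrt{|A|/t}$, and Chen, Huang, Jordan, and Luo (2026) extended it to $|B|$
bins. The case $p=\infty$ of Theorem \ref{th:states} is thus known. In that
case a single rule attains the lower bound, so uniformity is free. For the
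Euclidean class and for $m$ decisions, no single rule can give a lower bound
beyond $\sqrt{|B|/t}$ and $\sqrt{|B|\ln m/t}$, respectively, and we know of no
earlier lower bounds that exceed these.

Frongillo, Luo, Mehta, and Schneider (2026a, 2026b) construct procedures that
adapt to the rule. The second paper comes within a factor $|A|\ln t$ of the
optimum for every rule, which does not improve the worst-case bound
$\sqrt{|A|/t}$ on our classes. Rivkin, Okoroafor, and Kim (2026) show that
multiclass omniprediction is harder than minimizing one loss. Like us, they
tailor the loss to hidden signs. Their signs are attached to many different
contexts, whereas our separation already holds with no context at all.

Our procedures are variants of known ones. The first is the perturbed leader
of Hannan (1957) and Kalai and Vempala (2005), applied to state counts as in
Kleinberg et al.\ (2023). Only its tuning is different, and a fourth root of
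the dimension is familiar from smoothing (Abernethy, Lee, Sinha, and Tewari
2014). The second is a version of the Bayesian bootstrap (Rubin 1981), which
Dewasurendra used for U-calibration (see Frongillo et al.\ 2026b). What is new
there is a bound that does not depend on $A$; its proof uses the standard
log-determinant potential (Cesa-Bianchi and Lugosi 2006, Chapter 11). One
ingredient of our construction, a tree of states indexed by time intervals,
resembles the swap-regret lower bounds of Dagan, Daskalakis, Fishelson, and
Golowich (2024) and Peng and Rubinstein (2024).

\subsection{Outline of the paper}

Section \ref{s:setup} contains the definitions. Section \ref{s:states} derives
the optimal rate, and the conflict between normalizations, from a dichotomy
that is proved in Section \ref{s:construction}. Section \ref{s:decisions}
treats decision makers with few decisions. Two auxiliary lemmas are proved in
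the Appendix.

\section{The Setup\label{s:setup}}

Let $A$ be a finite set of $K:=|A|\geq2$ \emph{states}, viewed as the unit
vectors of $\mathbb{R}^A$, and let $C:=\Delta(A)$ be the set of
\emph{forecasts}. We write $\one_S$ for the indicator vector of $S\subseteq A$
(and $\one_a$ when $S=\{a\}$), and $c(S):=c\cdot\one_S$. The norm $\|\cdot\|$
is Euclidean. The symbols $\gtrsim$ and $\asymp$ hide positive \emph{absolute}
constants only.

\subsection{Scoring Rules and Decision Problems}

A \emph{scoring rule} $L$ is given by a measurable map
$\mathbf{L}:C\to\mathbb{R}^A$; the loss of the forecast $c$ in state $a$ is
$a\cdot\mathbf{L}(c)$. The rule is \emph{proper} if
$c\cdot\mathbf{L}(c)\leq c\cdot\mathbf{L}(c')$ for all $c,c'\in C$.

A \emph{decision problem} is a set $X\subset\mathbb{R}^A$ of payoff vectors,
one for each decision, together with a measurable selection of best replies
$x^*(c)\in\arg\max_{x\in X}c\cdot x$. It induces the proper rule
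$\mathbf{L}=-x^*$. Every proper rule is induced in this way, by
$X=-\mathbf{L}(C)$, and we pass freely between the two descriptions. We
consider the following classes:

\begin{itemize}
\item For $1\leq p\leq\infty$, the class $\LL{p}$ consists of the proper rules
with $\|\mathbf{L}(c)-\mathbf{L}(c')\|_p\leq1$ for all $c,c'$. These classes
increase with $p$. The class of $1$-bounded rules of Foster and Hart (2026) is
$\LL{2}$.

\item For $m\geq2$, the class $\DD_m$ consists of the rules induced by
problems with at most $m$ decisions and $\ell_\infty$-diameter at most $1$. Up
to adding one vector to all the payoff vectors, which affects nothing below,
these are the problems with at most $m$ decisions and utilities in $[0,1]$.
\end{itemize}

\subsection{The Calibeating Error}

Let $B$ be a finite set of \emph{bins}. In period $s$ the reference announces
$b_s\in B$, the procedure $\zeta$ draws a forecast $c_s$ from a distribution
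that depends on $b_s$ and on the history, and the state $a_s$ is revealed. Let
$\bar a_t(b)$ be the state average in bin $b$ up to time $t$. The difference
between the $L$-Brier score of $\mathbf{c}$ and the $L$-refinement score of
$\mathbf{b}$ is
\begin{align}
\mathcal{B}^L_t(\mathbf{c})-\mathcal{R}^L_t(\mathbf{b})
&=\frac1t\sum_{s\leq t}a_s\cdot
\big(\mathbf{L}(c_s)-\mathbf{L}(\bar a_t(b_s))\big)\notag\\
&=\frac1t\sum_{b\in B}\ \max_{x\in X}\sum_{s\leq t:\,b_s=b}
a_s\cdot\big(x-x^*(c_s)\big).\label{eq:regret}
\end{align}
We call the maximum in (\ref{eq:regret}) the \emph{regret in bin} $b$. The
\emph{error} of $\zeta$ on a class $\mathcal{L}$ is
\[
\Err_t(\zeta;\mathcal{L}):=\sup_{L\in\mathcal{L}}\
\sup_{\mathbf{a}\in A^t,\,\mathbf{b}\in B^t}
\E\big[\mathcal{B}^L_t(\mathbf{c})-\mathcal{R}^L_t(\mathbf{b})\big],
\]
and we write $\Err_t(\zeta;X)$ for a single problem $X$. Proper calibeating
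means that $\limsup_t\Err_t(\zeta;\LL{2})\leq0$. Our lower bounds allow $\zeta$
to depend on the horizon $t$, while our procedures do not use it.

If the rule is known, one may run a no-regret procedure for it in each bin.
Gradient ascent on the convex hull of $X$ (Zinkevich 2003) then gives an error
of $O(\sqrt{|B|/t})$ for a rule in $\LL{2}$. Exponential weights (Cesa-Bianchi
and Lugosi 2006) give $O(\sqrt{|B|\ln m/t})$ for a rule in $\DD_m$. The
following standard bound will take care of small values of our parameters.

\begin{lemma}\label{l:base}
Every procedure satisfies
$\Err_t(\zeta;\LL{1}\cap\DD_2)\geq\frac1{10}\min\{1,\sqrt{|B|/t}\}$.
\end{lemma}

\begin{proof}
Take two states $a,a'$ and the decisions $\pm(\one_a-\one_{a'})/4$. Draw the
states independently and uniformly from $\{a,a'\}$. Best replying has expected
payoff $0$. The expected regret in a bin with $n$ periods is therefore
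$\E|S_n|/4$, where $S_n$ is a sum of $n$ independent fair signs. By H\"older's
inequality, $\E|S_n|\geq(\E S_n^2)^{3/2}/(\E S_n^4)^{1/2}\geq\sqrt{n/3}$. If
$t\geq|B|$, give each bin at least $t/(2|B|)$ periods. Otherwise, use each bin
at most once.
\end{proof}

\section{Proper Calibeating with Many States\label{s:states}}

Put $d_p:=K^{1-1/p}$.

\begin{theorem}\label{th:states}
Let $1\leq p\leq\infty$.
\begin{description}
\item[(i)] There is a procedure $\zeta$ such that
$\Err_t(\zeta;\LL{p})\leq3\sqrt{d_p|B|/t}$ for all $t\geq1$.

\item[(ii)] For every procedure $\zeta$ and every $t\geq1$,
\[
\Err_t(\zeta;\LL{p})\gtrsim
\min\left\{\sqrt{\frac{d_p|B|}{t}},\ \frac1{(\ln K+|B|/K)^2}\right\}.
\]
\end{description}
\end{theorem}

For $p=2$ and $t\geq|B|\sqrt K(\ln K+|B|/K)^4$ this reads
\[
\boxed{\ \text{optimal error of proper calibeating}\ \asymp\
|A|^{1/4}\sqrt{|B|/t}\ }
\]

\subsection{Calibeating with Random Pseudo-Counts}

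Fix $d>0$. On the $n$-th visit to a bin, let $N_{n-1}\in\mathbb{R}^A$ be the
sum of the states at the earlier visits to that bin. The procedure $\zeta_d$
draws $Z$ uniformly from $[0,1]^A$ and announces the forecast proportional to
\[
N_{n-1}+\sigma_nZ,\qquad\text{where }\sigma_n:=\sqrt{n/d}.
\]
Part (i) of the theorem is the case $d=d_p$ of the following.

\begin{proposition}\label{p:pseudo}
For all $p$ and $t$,
\[
\Err_t(\zeta_d;\LL{p})\leq\left(\frac{d_p}{\sqrt d}+2\sqrt d\right)
\sqrt{\frac{|B|}{t}}.
\]
\end{proposition}

\begin{proof}
Consider one bin, with states $a_1,\dots,a_T$. The expected regret depends
only on the marginal law of each forecast, so we may use the same $Z$ at all
visits. Extend $x^*$ to nonzero nonnegative vectors by normalizing them, and
put $v_n:=N_n+\sigma_nZ$ and $v_0:=0$. Since $x^*(v_n)$ is optimal at $v_n$,
induction on $T$ gives
\[
v_T\cdot x\leq\sum_{n\leq T}(v_n-v_{n-1})\cdot x^*(v_n)
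\qquad\text{for all }x\in X.
\]
The $\ell_1$-diameter of $X$ is at most $d_p$, and so rearranging yields
\[
\sum_{n\leq T}a_n\cdot(x-x^*(v_n))
\leq\sum_{n\leq T}(\sigma_n-\sigma_{n-1})\,Z\cdot(x^*(v_n)-x)
\leq\sigma_Td_p.
\]
The procedure uses $v_n-a_n$ rather than $v_n$. The laws of these two vectors
are at total variation distance at most $1/\sigma_n$, and the values of
$a_n\cdot x^*(\cdot)$ lie in an interval of length $1$. The expected regret is
thus at most
\[
\sigma_Td_p+\sum_{n\leq T}1/\sigma_n\leq(d_p/\sqrt d+2\sqrt d)\sqrt T.
\]
Finally, the square roots of the bin sizes add up to at most $\sqrt{|B|t}$.
\end{proof}

\subsection{The Lower Bound}

The next proposition is our main tool. It says that every procedure fails
either on an ``insurance'' problem with two decisions or on a ``betting''
problem with many. Put
\[
g:=\big\lceil\,|B|/\lfloor K/8\rfloor\,\big\rceil\qquad(\text{for }K\geq8).
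\]

\begin{proposition}\label{p:dichotomy}
Let $J$ be an integer with $2\leq J\leq K/32$, and let
\begin{equation}\label{eq:parameters}
0<\varepsilon\leq\min\left\{\frac12,\ \frac14\sqrt{\frac{J|B|}{t}}\right\},
\qquad 0<\theta\leq\frac{K\varepsilon}{8192J}.
\end{equation}
For every procedure $\zeta$, at least one of the following holds.
\begin{description}
\item[(a)] There are $U\subset A$ and $o\in A\setminus U$ such that
$\Err_t(\zeta;\{0,\one_U-\theta\one_o\})\geq\theta/160$, where ties are broken
in favor of the second decision.

\item[(b)] There is a problem $X$ with at most $(J+1)|B|$ decisions such that
$\Err_t(\zeta;X)\geq\varepsilon/16$.
\end{description}
If $|B|=1$, then in (b) one may require that $X$ have $\ell_\infty$-diameter
at most $1$. Alternatively, for any $B$, if $J=2^h$ for an integer $h$ and
$\varepsilon\leq\min\{h^{-2},g^{-2}\}$, then one may require that $X$ have
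$\ell_1$-diameter at most $42$.
\end{proposition}

We postpone the proof to Section \ref{s:construction} and first complete the
proof of the theorem.

\medskip
\begin{proof}[Proof of Theorem \ref{th:states}(ii)]
If $d_p<64$, use Lemma \ref{l:base}. Otherwise choose $J=2^h\geq2$ with
$d_p/64<J\leq d_p/32$, and put
\[
\varepsilon:=\min\left\{\frac12,\ \frac14\sqrt{\frac{J|B|}{t}},\
\frac1{h^2},\ \frac1{g^2}\right\},\qquad
\theta:=\frac{K\varepsilon}{8192J}.
\]
Since $h\leq\log_2K$ and $g\leq1+16|B|/K$, it suffices to show that
$\Err_t(\zeta;\LL{p})\gtrsim\varepsilon$.

In case (b), the problem $X/42$ induces a rule in $\LL{1}\subseteq\LL{p}$, with
error at least $\varepsilon/672$. In case (a), note that
$K^{1/p}\varepsilon/64\leq\theta\leq K^{1/p}$. Hence
$\|\one_U-\theta\one_o\|_p\leq2K^{1/p}$, and dividing by $2K^{1/p}$ gives a
rule in $\LL{p}$ with error at least
$\theta/(320K^{1/p})\gtrsim\varepsilon$.
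\end{proof}

\noindent\textbf{Remarks.} \emph{(a)} The lower bound applies also to proper
complete calibeating, because refining the bins can only increase the total
regret in (\ref{eq:regret}). The upper bound concerns proper calibeating only;
we do not claim that $\zeta_d$ is calibrated.

\emph{(b)} Taking $p=2$, $|B|=1$, and $K=t^2$ shows that proper calibeating
admits no bound $O(t^{-\alpha})$, with $\alpha>0$, that is uniform in $A$. The
dimension-free bound of Foster and Hart (2026) for Lipschitz rules therefore
has no polynomial counterpart for bounded rules.

\subsection{Euclidean vs.\ Maximum Norm}

Define the asymptotic constants of a procedure $\zeta$ by
\[
\rho_p(\zeta):=\limsup_{t\to\infty}\sqrt{t/|B|}\ \Err_t(\zeta;\LL{p}).
\]
By Theorem \ref{th:states}, the best possible $\rho_2$ is of order $K^{1/4}$,
and the best possible $\rho_\infty$ is of order $K^{1/2}$. They cannot be
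attained together.

\begin{theorem}\label{th:tradeoff}
Every procedure $\zeta$ satisfies
\[
\rho_\infty(\zeta)\,\rho_2(\zeta)\geq\rho_\infty(\zeta)\,\rho_1(\zeta)\gtrsim K.
\]
Conversely, for every $d\in[\sqrt K,K]$ we have $\rho_2(\zeta_d)\leq3\sqrt d$
and $\rho_\infty(\zeta_d)\leq3K/\sqrt d$.
\end{theorem}

\begin{proof}
The converse follows from Proposition \ref{p:pseudo}. For the lower bound,
$\rho_1\geq1/10$ by Lemma \ref{l:base}, so we may assume that $\rho_\infty$ is
finite. Put $J_0:=(\kappa K/\rho_\infty)^2$, where $\kappa>0$ is a small
absolute constant. Since $\rho_\infty\gtrsim\sqrt K$, we can ensure that
$J_0\leq K/32$. If $J_0<2$, then $\rho_\infty\gtrsim K$ and we are done.

Otherwise let $J$ be a power of $2$ in $(J_0/2,J_0]$, and put
$\varepsilon:=\frac14\sqrt{J|B|/t}$ and $\theta:=K\varepsilon/(8192J)$. For
large $t$ the $\ell_1$ version of Proposition \ref{p:dichotomy} applies, and
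$\theta\leq1$. Case (a) then gives
\[
\sqrt{t/|B|}\ \Err_t(\zeta;\LL{\infty})\geq\frac{K}{640\cdot8192\sqrt J}
\geq2\rho_\infty,
\]
provided that $\kappa$ is small enough. This is impossible for large $t$. Hence
case (b) holds for all large $t$, and
$\rho_1\gtrsim\sqrt J\gtrsim K/\rho_\infty$.
\end{proof}

\section{The Construction\label{s:construction}}

We now prove Proposition \ref{p:dichotomy}. Consider first a single bin. Time
is divided into $J$ phases, and each phase introduces two new states, one
slightly more likely than the other. Decision $j$ bets on the less likely state
of phase $j$, and is penalized in all later phases. Decision $J+1$ does
nothing. Thus, in phase $j$ the decisions $i>j$ are safe, and all the others
lose about $\varepsilon$ per period.

A small bonus makes earlier decisions more attractive than later ones. To
steer the decision maker to a safe decision, the forecaster must either
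identify the less likely state or put enough weight on future states to
override the bonus. The phase is too short for the first. The second is
punished by the insurance problem, because the future states cannot be told
apart from states that will never occur.

\subsection{Markers and Labels}

The penalties are attached to ``marker'' states, which indicate the phase. A
\emph{marker system with constant} $\Lambda$ consists of a set $V$ with
$|V|\leq2J$, probability vectors $q_1,\dots,q_J$ on $V$, and nonnegative vectors
$r_1,\dots,r_J$ and $r_{J+1}=0$ on $V$, with the following properties:

\begin{description}
\item[(M1)] $r_i\cdot q_j\geq1$ when $i<j$, and $r_i\cdot q_j=0$ when $i\geq j$.

\item[(M2)] Let $V_j$ be the set of markers outside the supports of
$q_1,\dots,q_j$ (by (M1), it contains the support of $r_i$ for every
$i\geq j$). If $Z=(Z_v)_{v\in V_j}$ are exchangeable nonnegative random
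variables with mean $\mu$, then for every $y>0$,
\[
\PP\big[Z\cdot(r_j-r_i)>(i-j)y\text{ for some }i>j\big]\leq\Lambda\mu/y.
\]
\end{description}

\begin{lemma}\label{l:markers}
There is a \emph{flat} marker system, with $\Lambda=1$ and all entries of the
$r_i$ in $\{0,1\}$. If $J=2^h$, there is also a \emph{dyadic} marker system,
with $\Lambda=h^2$ and $\|r_i\|_1\leq h^2$ for all $i$.
\end{lemma}

See Appendix \ref{a:markers} for the proof. We use the dyadic system for the
$\ell_1$ statement of Proposition \ref{p:dichotomy}, and the flat system
otherwise. In both cases $\varepsilon\Lambda\leq1$.

Next, ``label'' states indicate the bin. Set aside $\lfloor K/8\rfloor$
disjoint pairs of states, and assign to each bin $b$ a pair $S_b$, with at most
$g$ bins to a pair. Choose probability vectors $\omega_b$ on $S_b$ whose
entries are multiples of $1/g$, with different vectors for different bins. Put
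\[
z_b:=2\omega_b-\|\omega_b\|^2\one_{S_b}.
\]
The two entries of $z_b$ on $S_b$ lie in $[-1,1]$. For $b'\neq b$, the quantity
$\omega_b\cdot(z_b-z_{b'})$ equals $\|\omega_b-\omega_{b'}\|^2\geq2/g^2$ if
$S_b=S_{b'}$, and equals $\|\omega_b\|^2\geq1/2$ otherwise. Therefore
\begin{equation}\label{eq:labels}
\|z_b\|_1\leq2,\qquad
\omega_b\cdot(z_b-z_{b'})\geq\frac1{2g^2}\quad\text{for }b'\neq b.
\end{equation}

\subsection{The States and the Decisions}

Set aside one more state, $o$. The remaining states, at least
$3K/4-1\geq5K/8$ of them, form the \emph{pool}. The \emph{roles} are the
markers $v\in V$ and $2J$ further symbols
$\alpha_1,\beta_1,\dots,\alpha_J,\beta_J$; there are at most $4J\leq K/8$ of
them. Assign the roles to states of the pool by a uniformly random injection
$\pi$, and identify each role with its state. Let $U$ be the set of pool states
with no role. Independently of $\pi$, draw independent fair signs
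$\xi_{bj}\in\{-1,1\}$ for $b\in B$ and $j\leq J$.

Split the $t$ periods into $J|B|$ consecutive, possibly empty, blocks of length
at most $\lceil t/(J|B|)\rceil$. Index them by the pairs $(j,b)$, in
nondecreasing order of the \emph{phase} $j$. In block $(j,b)$ the reference
announces $b$. Given $(\pi,\xi)$, the states are independent, and those in block
$(j,b)$ have the distribution
\[
P_{bj}:=\tfrac15\Big(\one_o+\omega_b+q_j+(1-\varepsilon\xi_{bj})\one_{\alpha_j}
+(1+\varepsilon\xi_{bj})\one_{\beta_j}\Big).
\]

Put $\gamma:=\varepsilon/(16J)$, so that the condition on $\theta$ in
(\ref{eq:parameters}) becomes $\theta\leq K\gamma/512$. The betting problem $X$
has the following decisions, for $b\in B$ and $i\leq J$:
\begin{align*}
x_{b,i}&:=8\varepsilon g^2z_b+\xi_{bi}(\one_{\alpha_i}-\one_{\beta_i})
-2\varepsilon r_i+(J+1-i)\gamma\one_o,\\
x_{b,J+1}&:=8\varepsilon g^2z_b.
\end{align*}
We call the four terms of $x_{b,i}$ the label, the bet, the penalty, and the
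bonus. They are supported on disjoint sets of states. With one bin and the flat
system the labels cancel in differences, and the $\ell_\infty$-diameter of $X$
is at most $1$. With the dyadic system and
$\varepsilon\leq\min\{h^{-2},g^{-2}\}$ we have
$\|x_{b,i}\|_1\leq16+2+2+1$, so the $\ell_1$-diameter is at most $42$.

In block $(j,b)$, call the decision $x_{b',i}$ \emph{safe} if $b'=b$ and $i>j$,
and \emph{unsafe} otherwise. We claim that
\begin{equation}\label{eq:unsafe}
P_{bj}\cdot(x_{b,J+1}-x_{b',i})\geq
\begin{cases}
2\varepsilon/5-\varepsilon/80, & \text{if }x_{b',i}\text{ is unsafe},\\
-\varepsilon/80, & \text{if }x_{b',i}\text{ is safe}.
\end{cases}
\end{equation}
Indeed, in expectation the bonus pays at most $J\gamma/5=\varepsilon/80$, the
penalty is never a gain, and the bet pays nothing unless $i=j$. If $b'=b$ and
$i=j$, the bet loses $2\varepsilon/5$. If $b'=b$ and $i<j$, the penalty costs at
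least $2\varepsilon/5$, by (M1). If $b'\neq b$, the change of label costs at
least $4\varepsilon/5$, by (\ref{eq:labels}), while the bet gains at most
$2\varepsilon/5$.

\subsection{A Single Period}

\begin{lemma}\label{l:key}
Fix a period $s$ in block $(j,b)$. Let $c\in\mathbb{R}^A_+$ be a function of the
states before $s$ and of a randomization that is independent of the
construction. Let $G$ be the event that $c(o)>0$ and
\begin{equation}\label{eq:margin}
c\cdot(x_{b,j}-x_{b,i})\geq\tfrac12(i-j)\gamma c(o)
\qquad\text{for all }j<i\leq J+1.
\end{equation}
Then
\[
\PP[G]\geq\tfrac14-2\,\PP[c(U)\geq\theta c(o)].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the current sign is not learned.} Let $E$ be the event
$\xi_{bj}(c(\alpha_j)-c(\beta_j))\geq0$. Condition on $\pi$ and on all the other
signs, and let $Q_\pm$ be the laws of $c$ given $\xi_{bj}=\pm1$. This sign
affects fewer than $t/(J|B|)\leq1/(16\varepsilon^2)$ of the states before $s$.
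Each of them contributes
\[
\frac{2\varepsilon}5\ln\frac{1+\varepsilon}{1-\varepsilon}\leq2\varepsilon^2
\]
to the Kullback--Leibler divergence. The divergence between $Q_+$ and $Q_-$ is
thus at most $1/8$, and by Pinsker's inequality their total variation distance
is at most $1/4$. Hence
\[
\tfrac12Q_+[c(\alpha_j)\geq c(\beta_j)]+\tfrac12Q_-[c(\alpha_j)\leq c(\beta_j)]
\geq\tfrac38,
\]
and so $\PP[E]\geq3/8$.

\emph{Step 2: future states look like unused states.} Call the roles
$\alpha_i,\beta_i$ for $i>j$ and the markers in $V_j$ \emph{hidden}, and call
the other roles \emph{open}. Let $F$ be the set of pool states with no open
role; then $U\subseteq F$ and $|F|\geq K/2$. Condition on $\xi$, on the states
assigned to the open roles, and on $c$. The distributions of the states before
$s$ do not involve the hidden roles, so these roles are still assigned by a
uniformly random injection into $F$. Their $c$-weights are therefore
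exchangeable, with mean $\mu:=c(F)/|F|$.

In particular, the conditional expectation of $c(F\setminus U)$ is at most
$(K/8)\mu\leq c(F)/4$. By Markov's inequality, $c(U)\geq c(F)/2$ with
conditional probability at least $1/2$. The event
$W:=\{c(F)\geq2\theta c(o)\}$, which is determined by the conditioning, thus
satisfies
\[
\PP[W]\leq2\,\PP[c(U)\geq\theta c(o)].
\]

\emph{Step 3: outside $W$ the bonus prevails.} Keep the conditioning of Step 2,
and suppose that $W$ does not occur. Then $c(o)>0$ and
\[
\mu\leq4\theta c(o)/K\leq\gamma c(o)/128.
\]
The variables $c(\alpha_i)+c(\beta_i)$ for $j<i\leq J$ have a common law, with
mean $2\mu$. Since $\sum_{k\geq1}\PP[Y\geq k]\leq\E Y$ for every $Y\geq0$, the
inequalities
\begin{equation}\label{eq:future-bets}
c(\alpha_i)+c(\beta_i)\leq\tfrac14(i-j)\gamma c(o)\qquad(j<i\leq J)
\end{equation}
all hold except with conditional probability at most
$8\mu/(\gamma c(o))\leq1/16$. By (M2), the inequalities
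\begin{equation}\label{eq:future-markers}
2\varepsilon\,c\cdot(r_j-r_i)\leq\tfrac14(i-j)\gamma c(o)\qquad(j<i\leq J+1)
\end{equation}
all hold except with conditional probability at most
$8\varepsilon\Lambda\mu/(\gamma c(o))\leq1/16$.

The bonuses contribute $(i-j)\gamma c(o)$ to the left-hand side of
(\ref{eq:margin}), the labels cancel, and on $E$ the bet of $x_{b,j}$
contributes a nonnegative amount. Thus $E$, (\ref{eq:future-bets}), and
(\ref{eq:future-markers}) together imply (\ref{eq:margin}). Consequently,
$\PP[G]\geq3/8-\PP[W]-1/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:dichotomy}]
Let $\nu$ be the average over $s\leq t$ of $\PP[c_s(U)\geq\theta c_s(o)]$. Given
$(\pi,\xi)$, the state $a_s$ is independent of $c_s$.

Suppose that $\nu\geq1/32$. In the problem $\{0,\one_U-\theta\one_o\}$, the
second decision is taken exactly when $c_s(U)\geq\theta c_s(o)$, and its
expected payoff is $-\theta/5$ in every period. Comparing with the decision $0$
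shows that the expectation of (\ref{eq:regret}) is at least
$\theta\nu/5\geq\theta/160$.

Suppose now that $\nu<1/32$. On the event $G$ the decision $x_{b,j}$ is strictly
better than every safe decision, so the best reply is unsafe. By Lemma
\ref{l:key}, this has an average probability of at least $3/16$. Compare with
$x_{b,J+1}$ in each bin $b$. By (\ref{eq:unsafe}), the expectation of
(\ref{eq:regret}) for the problem $X$ is at least
\[
\frac3{16}\cdot\frac{2\varepsilon}5-\frac{\varepsilon}{80}=\frac{\varepsilon}{16}.
\]

The triple $(\pi,\xi,\mathbf{a})$ is independent of the randomization of
$\zeta$. In each of the two cases we may therefore fix a realization of it for
which the bound holds in expectation over that randomization alone. This fixes
both the problem and the sequences.
\end{proof}

\section{Decision-Making with Few Decisions\label{s:decisions}}

We turn to utilities with values in $[0,1]$, and restrict the number of
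decisions.

\begin{theorem}\label{th:decisions}
\mbox{}
\begin{description}
\item[(i)] There is a procedure $\zeta$ such that, for all $m\geq2$ and
$t\geq1$,
\[
\Err_t(\zeta;\DD_m)\leq150\sqrt{\frac{|B|\,m\ln m}{t}}.
\]

\item[(ii)] For every procedure $\zeta$ and all $m\geq2$ and $t\geq1$,
\[
\Err_t(\zeta;\DD_m)\gtrsim\min\left\{1,\sqrt{\frac{\min\{m,K\}}{t}}\right\},
\]
even if the reference is restricted to be constant.

\item[(iii)] If $K\geq32m|B|$ and $t\geq m^3|B|$, then every procedure $\zeta$
satisfies $\Err_t(\zeta;\DD_m)\gtrsim\sqrt{m|B|/t}$.
\end{description}
\end{theorem}

With one bin, at least $m$ states, and $t\geq m$, the orders of the errors are
thus:
\[
\begin{tabular}{|ll|}
\hline
one known utility: & at most $\sqrt{(\ln m)/t}$\rule{0pt}{2.8ex}\\
all utilities at once: & between $\sqrt{m/t}$ and $\sqrt{(m\ln m)/t}$
\rule[-1.4ex]{0pt}{4.2ex}\\ \hline
\end{tabular}
\]

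\noindent\textbf{Remark.} The rate $\sqrt{m/t}$ is also the optimal rate for a
decision maker who observes nothing but her own realized payoffs (Audibert and
Bubeck 2009). In the worst case, following a public forecaster who sees all the
past states is no better than that, up to a constant.

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem \ref{th:decisions}(ii)]
Restrict $\zeta$ to a constant reference, so that in effect $|B|=1$. Let
$J:=\min\{m-1,\lfloor K/32\rfloor\}$. If $J<2$, then $\min\{m,K\}<64$ and Lemma
\ref{l:base} suffices. Otherwise $J\geq\min\{m,K\}/64$. Apply the $\ell_\infty$
version of Proposition \ref{p:dichotomy} with
$\varepsilon:=\min\{\frac12,\frac14\sqrt{J/t}\}$ and
$\theta:=\varepsilon/8192$. In both cases we get a rule in $\DD_m$ with error
$\gtrsim\varepsilon$.
\end{proof}

The betting problem has separate decisions for each bin. For part (iii) the
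bins must share their decisions, and we give them separate states instead.

\medskip
\begin{proof}[Proof of Theorem \ref{th:decisions}(iii)]
By Lemma \ref{l:base} we may assume that $J:=m-1\geq2$. Put
\[
\varepsilon:=\frac16\sqrt{\frac{J|B|}t}\leq\frac1{6J},\qquad
\gamma:=\frac{\varepsilon}{16J},\qquad\theta:=\frac{J\gamma}{512}.
\]
Choose disjoint sets $A_b$ of $32J$ states each, and give each bin at most
$2t/|B|$ of the periods. In the periods of bin $b$, run an independent copy of
the one-bin construction on $A_b$, with the flat marker system. Condition
(\ref{eq:parameters}) holds for each copy. Write $o_b$, $U_b$, and
$x^b_1,\dots,x^b_m$ for the objects of copy $b$, dropping the common label term
so that $x^b_m=0$. For every state $a$,
\begin{equation}\label{eq:column}
\sum_{i\leq m}|x^b_i(a)|\leq\max\{1,2\varepsilon J,\gamma J^2\}=1.
\end{equation}
For a period $s$ of bin $b$, let $H_s$ be the event
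\[
c_s(U_b)+\tfrac14\phi_s\geq\theta c_s(o_b),\qquad\text{where }
\phi_s:=\sum_{b'\neq b}c_s(A_{b'}),
\]
and let $\nu$ be the average of $\PP[H_s]$ over $s\leq t$.

\emph{Case 1: $\nu\geq1/32$.} Toss an independent fair coin for each bin.
Consider the decisions $0$ and
\[
\sum_{b:\,\text{heads}}\one_{A_b}
+\sum_{b:\,\text{tails}}(\one_{U_b}-\theta\one_{o_b}),
\]
with ties broken in favor of the second. In a heads bin the second decision is
better in every period, so the regret is nonnegative. In a tails bin the second
decision has expected payoff $-\theta/5$.

Fix a period $s$ of bin $b$. The coins are independent of the states and the
forecasts. By symmetry, with probability at least $1/4$ bin $b$ has tails and
the heads bins carry at least half of $\phi_s$. The other bins then add at least
$(1-\theta)\phi_s/2\geq\phi_s/4$ to the forecasted payoff of the second
decision, and so it is taken on $H_s$. The expectation of (\ref{eq:regret}) is
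therefore at least $\theta\nu/20\gtrsim\varepsilon$.

\emph{Case 2: $\nu<1/32$.} Draw independent uniform permutations $\tau_b$ of
$\{1,\dots,m\}$, and let decision $k$ have the payoff vector
$\sum_bx^b_{\tau_b(k)}$. By (\ref{eq:column}), this problem induces a rule in
$\DD_m$.

Fix a period $s$ in phase $j$ of bin $b$. Apply Lemma \ref{l:key} to the
restriction of $c_s$ to $A_b$, treating the other copies as independent
randomization. The resulting event $G_s$ satisfies
$\PP[G_s\setminus H_s]\geq1/4-3\PP[H_s]$. The forecasted payoff of decision
$\tau_b^{-1}(i)$ is $c_s\cdot x^b_i+f_i$, where $f_i$ is the contribution of the
other bins.

Condition on everything except $\tau_b$, and suppose that $G_s\setminus H_s$
occurs. The $f_i$ then have a common law, and by (\ref{eq:column}),
\[
\E|f_i|\leq\phi_s/m\leq4\theta c_s(o_b)/J=\gamma c_s(o_b)/128.
\]
As in the proof of (\ref{eq:future-bets}), except with probability at most
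$1/32+1/32$ we have $|f_j|<\frac14\gamma c_s(o_b)$ and
$|f_i|<\frac14(i-j)\gamma c_s(o_b)$ for all $i>j$. By (\ref{eq:margin}), the
best reply $k$ then has $\tau_b(k)\leq j$, and so is unsafe. The average
probability of an unsafe reply is thus at least $1/4-3/32-1/16>1/16$. Comparing
with decision $\tau_b^{-1}(m)$ in bin $b$ and using (\ref{eq:unsafe}), the
expectation of (\ref{eq:regret}) is at least
$\varepsilon/40-\varepsilon/80=\varepsilon/80$.

In both cases we conclude by fixing a realization of the problem and of the
sequences.
\end{proof}

\subsection{Calibeating with Random Weights}

The simple procedure of Foster and Hart (2023) forecasts the past state average
of the current bin. We randomize the weights in this average. On the $n$-th
visit to a bin whose earlier states were $a_1,\dots,a_{n-1}$, draw independent
weights $w_1,\dots,w_{n-1}$ with density $\sin^2(\pi w/2)$ on $[0,2]$, and
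forecast
\[
\frac{w_1a_1+\dots+w_{n-1}a_{n-1}}{w_1+\dots+w_{n-1}}.
\]
The first forecast in each bin is arbitrary. The weights satisfy $\E w_s=1$ and
$\E w_s^2\leq2$, and they have the following property, proved in Appendix
\ref{a:shift}.

\begin{lemma}\label{l:shift}
Let $\mathbf{w}$ be a vector of independent weights, and $v$ a fixed vector of
the same length. The laws of $\mathbf{w}$ and $\mathbf{w}+v$ are at total
variation distance at most $2\|v\|$. Moreover, if $v\neq0$ then
$\PP[|v\cdot\mathbf{w}|\leq y]\leq4y/\|v\|$ for every $y\geq0$.
\end{lemma}

Part (i) of Theorem \ref{th:decisions} follows by summing the next bound over
the bins. The idea is that whenever the current payoffs are close to a
combination of past payoffs with small coefficients, the random weights mask
them. In an $m$-dimensional space this is the case in most periods.

\begin{proposition}\label{p:weights}
For every rule in $\DD_m$, the expected regret of this procedure in a bin with
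$T$ periods is at most $150\sqrt{mT\ln m}$.
\end{proposition}

\begin{proof}
Let $x_1,\dots,x_m$ be the decisions (with repetitions, if there are fewer), and
define $y_n\in[0,1]^m$ by $y_n(i):=a_n\cdot x_i-\min_ka_n\cdot x_k$. As in
Proposition \ref{p:pseudo}, we may use the same weights $w_1,\dots,w_T$ at all
visits. Put $S_n:=\sum_{s\leq n}w_sy_s$ and $\varphi(S):=\max_iS(i)$. The
decision $I_n$ taken at visit $n$ maximizes $S_{n-1}$ and is independent of
$w_n$. By Jensen's inequality, $\varphi(\sum_ny_n)\leq\E\varphi(S_T)$. The
expected regret is therefore at most $\sum_n\delta_n$, where
\[
\delta_n:=\E\big[\varphi(S_n)-\varphi(S_{n-1})-w_ny_n(I_n)\big]\leq1.
\]

\emph{Step 1: approximating by past payoffs.} Fix $\lambda>0$, and put
\[
M_n:=\lambda\,\mathrm{Id}+\sum_{s\leq n}y_sy_s^\top,\qquad
\ell_n:=y_n^\top M_{n-1}^{-1}y_n.
\]
We have $\det M_n=(1+\ell_n)\det M_{n-1}$, and $\det M_T\leq(\lambda+T)^m$
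because the trace of $M_T$ is at most $m(\lambda+T)$. Hence
\begin{equation}\label{eq:potential}
\sum_{n\leq T}\min\{1,\ell_n\}\leq2\sum_{n\leq T}\ln(1+\ell_n)
\leq\Gamma:=2m\ln(1+T/\lambda),
\end{equation}
and so $\sum_n\min\{1,\sqrt{\ell_n}\}\leq\sqrt{T\Gamma}$. For a given $n$,
define $v_s:=y_s^\top M_{n-1}^{-1}y_n$ for $s<n$, and
$e:=\lambda M_{n-1}^{-1}y_n$. Then
\begin{equation}\label{eq:ridge}
y_n=\sum_{s<n}v_sy_s+e,\qquad\|v\|^2+\|e\|^2/\lambda=\ell_n.
\end{equation}

\emph{Step 2: shifting the weights.} Write $S:=S_{n-1}$ and $w:=w_n$. Given
$w$, the quantity $\varphi(S+wy_n)-\varphi(S)$ is a function of the earlier
weights, with values in $[0,w]$. Shifting these weights by $-wv$ replaces $S$ by
$S+we-wy_n$. By Lemma \ref{l:shift}, this changes the conditional expectation by
at most $2w^2\|v\|$. Therefore
\begin{equation}\label{eq:delta}
\delta_n\leq4\sqrt{\ell_n}+\E R_n,
\end{equation}
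where
\[
R_n:=\varphi(S+we)-\varphi(S+we-wy_n)-wy_n(I_n).
\]

\emph{Step 3: the case $T\leq m^4$.} Take $\lambda=1$. Since
$\varphi(S-wy_n)\geq\varphi(S)-wy_n(I_n)$, we have
$R_n\leq2w\|e\|_\infty\leq2w\sqrt{\ell_n}$. Thus
$\delta_n\leq6\min\{1,\sqrt{\ell_n}\}$, and the expected regret is at most
$6\sqrt{T\Gamma}$. This suffices, as $\Gamma\leq10m\ln m$.

\emph{Step 4: the case $T>m^4$.} Put $\eta:=m^{-2}$ and take
$\lambda:=\eta^4T$. Then $\eta^2T>1$ and $1\leq\Gamma\leq18m\ln m$.

If $k$ maximizes $S+we$, then $R_n\leq w(y_n(k)-y_n(I_n))$ and
$|S(I_n)-S(k)|\leq2|e(I_n)-e(k)|$. Consequently, $\E R_n$ is at most the sum,
over all unordered pairs $\{i,k\}$, of
\[
\chi_n:=|\Delta_n|\ \PP\big[|S(i)-S(k)|\leq2|e(i)-e(k)|\big],
\qquad\text{where }\Delta_n:=y_n(i)-y_n(k).
\]
Fix a pair and put $Q_n:=\sum_{s\leq n}\Delta_s^2$. By Lemma \ref{l:shift},
\[
\chi_n\leq|\Delta_n|\min\left\{1,\frac{8|e(i)-e(k)|}{\sqrt{Q_{n-1}}}\right\},
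\]
where the minimum is read as $1$ if $Q_{n-1}=0$. We bound the sum of $\chi_n$
over the visits with $\ell_n\leq1$, in two parts.

If $Q_{n-1}>\eta^2T$, we use $|e(i)-e(k)|\leq2\sqrt{\lambda\ell_n}$ to get
$\chi_n\leq16\eta\sqrt{\ell_n}$. These visits contribute at most
$16\eta\sqrt{T\Gamma}$.

The visits with $Q_{n-1}\leq\eta^2T$ form an initial segment $n\leq n_0$, and
$Q_{n_0}\leq2\eta^2T$. By (\ref{eq:ridge}),
$|e(i)-e(k)|\leq|\Delta_n|+\sqrt{Q_{n-1}\ell_n}$. Since
$Q_n\leq2\max\{Q_{n-1},\Delta_n^2\}$, it follows that
\[
\chi_n\leq8\sqrt2\,\frac{\Delta_n^2}{\sqrt{Q_n}}+8|\Delta_n|\sqrt{\ell_n}
\qquad(\text{with }0/0:=0).
\]
The first terms add up to at most $16\sqrt{2Q_{n_0}}\leq32\eta\sqrt T$. By the
Cauchy--Schwarz inequality and (\ref{eq:potential}), the second terms add up to
at most $8\sqrt{Q_{n_0}\Gamma}\leq12\eta\sqrt{T\Gamma}$.

Each pair thus contributes at most $60\eta\sqrt{T\Gamma}$, and there are at most
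$1/(2\eta)$ pairs. Using (\ref{eq:delta}) when $\ell_n\leq1$, and
$\delta_n\leq1$ otherwise, we obtain
\[
\sum_n\delta_n\leq34\sqrt{T\Gamma}\leq150\sqrt{mT\ln m}.
\]
\end{proof}

\appendix

\section{Appendix}

\subsection{Marker Systems\label{a:markers}}

\begin{proof}[Proof of Lemma \ref{l:markers}]
For the flat system, take $V:=\{1,\dots,J\}$, let $q_j$ be the unit vector at
$j$, and let $r_i$ be the indicator of $\{v:v>i\}$. Property (M1) is immediate.
For (M2), the ratio $Z\cdot(r_j-r_i)/(i-j)$ is at most the largest of the
averages $(Z_{j+1}+\dots+Z_{j+k})/k$, for $1\leq k\leq J-j$ (and it vanishes if
$j=J$). By exchangeability these averages form a nonnegative reverse martingale
with mean $\mu$. Doob's maximal inequality gives (M2) with $\Lambda=1$.

For the dyadic system, let $V$ be the set of nonempty binary strings of length
at most $h$, so that $|V|=2J-2$. Identify phase $j$ with the $h$-digit binary
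expansion of $j-1$, and let $q_j$ be uniform on its $h$ nonempty prefixes. Let
$r_i$ equal $h$ at every string $u1$ such that $u0$ is a prefix of phase $i$,
and $0$ elsewhere. Then $\|r_i\|_1\leq h^2$. Phase $j$ has a prefix in the
support of $r_i$ exactly when $j>i$, which gives (M1). Finally, for $i>j$ we
have $Z\cdot(r_j-r_i)/(i-j)\leq Z\cdot r_j$, whose mean is at most $h^2\mu$.
Markov's inequality gives (M2) with $\Lambda=h^2$.
\end{proof}

\subsection{Shifting the Weights\label{a:shift}}

\begin{proof}[Proof of Lemma \ref{l:shift}]
Let $\psi(w):=\sin(\pi w/2)$ on $[0,2]$, and $\psi:=0$ elsewhere. This function
is Lipschitz, with $\int\psi^2=1$, $\int\psi\psi'=0$, and
$\int(\psi')^2=\pi^2/4$. The density of $\mathbf{w}$ is $\Psi^2$, where
$\Psi(\mathbf{w}):=\prod_s\psi(w_s)$, and these identities give
$\|v\cdot\nabla\Psi\|_{L^2}=(\pi/2)\|v\|$. The translate
$\Psi_v:=\Psi(\cdot-v)$ therefore satisfies
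$\|\Psi_v-\Psi\|_{L^2}\leq(\pi/2)\|v\|$, and the total variation distance is
\[
\tfrac12\int|\Psi_v^2-\Psi^2|
\leq\tfrac12\|\Psi_v-\Psi\|_{L^2}\|\Psi_v+\Psi\|_{L^2}\leq2\|v\|.
\]
For the second claim, $v\cdot\mathbf{w}$ has no atoms, and so
\[
\PP[|v\cdot\mathbf{w}|\leq y]
=\PP[v\cdot\mathbf{w}\leq y]-\PP[v\cdot\mathbf{w}+2y\leq y].
\]
Apply the first claim to the shift $2yv/\|v\|^2$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}

\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 2pt \parsep 0pt}

\item Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014), ``Online Linear
Optimization via Smoothing,'' \emph{Conference on Learning Theory}.

\item Audibert, J.-Y. and S. Bubeck (2009), ``Minimax Policies for Adversarial
and Stochastic Bandits,'' \emph{Conference on Learning Theory}.

\item Cesa-Bianchi, N. and G. Lugosi (2006), \emph{Prediction, Learning, and
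Games}, Cambridge University Press.

\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
Simple,'' \texttt{arXiv:2603.22167}.

\item Dagan, Y., C. Daskalakis, M. Fishelson, and N. Golowich (2024), ``From
External to Swap Regret 2.0: An Efficient Reduction for Large Action Spaces,''
\emph{ACM Symposium on Theory of Computing}.

\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters
at Their Own Game,'' \emph{Theoretical Economics} 18, 1441--1474.

\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,''
\texttt{arXiv:2605.26703}.

\item Frongillo, R., H. Luo, N. A. Mehta, and J. Schneider (2026a), ``Toward
Simultaneously Optimal Regret in U-Calibration,'' \texttt{arXiv:2606.18527}.

\item Frongillo, R., H. Luo, N. A. Mehta, and J. Schneider (2026b),
``Near-Optimal Regret in U-Calibration for Every Proper Loss,''
\texttt{arXiv:2612.25866}.

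\item Hannan, J. (1957), ``Approximation to Bayes Risk in Repeated Play,'' in
\emph{Contributions to the Theory of Games}, Vol.~III, Princeton University
Press, 97--139.

\item Kalai, A. and S. Vempala (2005), ``Efficient Algorithms for Online
Decision Problems,'' \emph{Journal of Computer and System Sciences} 71,
291--307.

\item Kleinberg, R., R. Paes Leme, J. Schneider, and Y. Teng (2023),
``U-Calibration: Forecasting for an Unknown Agent,'' \emph{Conference on
Learning Theory}; \texttt{arXiv:2307.00168}.

\item Luo, H., S. Senapati, and V. Sharan (2024), ``Optimal Multiclass
U-Calibration Error and Beyond,'' \emph{Advances in Neural Information
Processing Systems}.

\item Peng, B. and A. Rubinstein (2024), ``Fast Swap Regret Minimization and
Applications to Approximate Correlated Equilibria,'' \emph{ACM Symposium on
Theory of Computing}.

\item Rivkin, J., P. Okoroafor, and M. P. Kim (2026), ``The Sample Complexity
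of Multi-Class Omniprediction,'' \texttt{arXiv:2612.32399}.

\item Rubin, D. B. (1981), ``The Bayesian Bootstrap,'' \emph{Annals of
Statistics} 9, 130--134.

\item Zinkevich, M. (2003), ``Online Convex Programming and Generalized
Infinitesimal Gradient Ascent,'' \emph{International Conference on Machine
Learning}.

\end{list}

\end{document}
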